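# Stable Approximation of Positive Tensors Using Iterated *m*-Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghalamkari and Sugiyama proved that the $m$-projection of a positive tensor onto an intersection of bingo spaces, one for each mode, is obtained by projecting onto these spaces in turn. We extend this theorem to all finite families of $e$-flat subspaces, visited in any order. The extension has two parts. First, no sequence of $m$-projections can enlarge the maximal log-ratio to a point of the intersection by more than a constant factor, which depends only on the directions of the subspaces. This yields geometric convergence to the $m$-projection onto the intersection. Second, we give a necessary and sufficient rank condition for a single pass to be exact for every subfamily and order. It recovers the theorem for Tucker ranks and extends it to tensor-train and hierarchical Tucker ranks.

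## 1 Introduction

Many structural properties of a positive tensor are linear conditions on the logarithms of its entries. Examples are proportional slices, rank-1 subtensors, and the absence of interactions between given modes. The tensors satisfying such conditions form an *$e$-flat subspace*, and the best approximation in it under the Kullback–Leibler (KL) divergence is the *$m$-projection* [2]. Legendre decomposition [18] and many-body approximation [9] are problems of this kind.

Ghalamkari and Sugiyama [8] used this viewpoint for Tucker rank reduction. They bound the rank of each mode by an $e$-flat subspace, called a *bingo space*. Their Theorem 1 says that $d$ successive $m$-projections, one for each mode, give the $m$-projection onto the intersection. The conclusion already fails for two overlapping bingo spaces on the same mode. One can then repeat the projections, as proposed for graphical models in [13, 16], but the usual convergence arguments do not prevent entries from tending to zero and the iteration from stalling at a wrong tensor.

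In this paper, we determine what the iteration does for arbitrary $e$-flat subspaces with non-empty intersection. Its iterates $\mathcal P_t$ satisfy

$$\max_i\Big|\log\frac{\mathcal P_{t,i}}{\mathcal Q_i}\Big|\le C\max_i\Big|\log\frac{\mathcal P_{0,i}}{\mathcal Q_i}\Big|$$

for every $\mathcal Q$ in the intersection. The constant $C$ is independent of the input, of $\mathcal Q$, and of the number and order of the projections. We deduce that every sweep through the subspaces, however long, reduces the KL divergence to the optimum by a fixed factor. We also characterize the families for which one pass suffices, by a condition that we call the *rank rule*.

The main tool is a convex piecewise-linear function that no projection can increase near $\mathcal Q$. This device comes from recent work on reaction networks [4, 14, 15], where the invariant regions are built for given rate constants or given bounds on them. Our contribution to it is uniformity over all reference tensors and all error scales. Two limitations remain. The constant $C$ comes from a compactness argument and is not explicit. The input must also be positive, and we show that this assumption cannot be dropped.

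## 2 The Iterated Projection Algorithm

### 2.1 Problem setup and notation

Let $\Omega=[I_1]\times\dots\times[I_d]$ and $N=|\Omega|$. We identify tensors with vectors in $\mathbb R^N$ and take products, quotients, exponentials and logarithms entrywise. The symbols $\|\cdot\|$ and $\operatorname{dist}$ refer to the maximum norm, and $\langle\cdot,\cdot\rangle$ and $\perp$ to the standard inner product. For positive tensors we write

$$\langle v,w\rangle_{\mathcal P}=\sum_i\mathcal P_iv_iw_i,\qquad \rho(\mathcal P,\mathcal Q)=\|\log(\mathcal P/\mathcal Q)\|,\qquad \kappa(\mathcal P)=\frac{\max_i\mathcal P_i}{\min_i\mathcal P_i},$$

and $D(\mathcal P;\mathcal Q)=\sum_i\big(\mathcal P_i\log(\mathcal P_i/\mathcal Q_i)-\mathcal P_i+\mathcal Q_i\big)$.

An $e$-flat subspace with *direction* $V$ is a set $\mathcal B=\{\mathcal Re^v\mid v\in V\}$, where $\mathcal R$ is positive and $V$ is a linear subspace. For positive $\mathcal P$, the function $v\mapsto D(\mathcal P;\mathcal Re^v)$ is strictly convex and coercive. Hence the $m$-projection $\pi_{\mathcal B}(\mathcal P)$, which minimizes $D(\mathcal P;\cdot)$ on $\mathcal B$, is the unique tensor with

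$$\pi_{\mathcal B}(\mathcal P)\in\mathcal B,\qquad \mathcal P-\pi_{\mathcal B}(\mathcal P)\perp V.\tag{1}$$

It is real analytic in $\mathcal P$ by the implicit function theorem. Equation (1) gives the Pythagorean identity

$$D(\mathcal P;\mathcal Q)=D(\mathcal P;\pi_{\mathcal B}(\mathcal P))+D(\pi_{\mathcal B}(\mathcal P);\mathcal Q)\qquad(\mathcal Q\in\mathcal B).\tag{2}$$

If $V$ contains the constants, the total sum is preserved, so the normalized setting of [8] is included.

### 2.2 The algorithm

Let $\mathcal B^{(1)},\dots,\mathcal B^{(K)}$ have directions $V_1,\dots,V_K$ and $m$-projections $\pi_1,\dots,\pi_K$. Starting from a positive $\mathcal P_0$, repeat the following for $t=1,2,\dots$

**Step 1:** Choose any $k_t\in[K]$.

**Step 2:** Set $\mathcal P_t=\pi_{k_t}(\mathcal P_{t-1})$.

A *sweep* is a stretch of consecutive steps in which every index occurs. A *pass* is a sweep in which every index occurs once.

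Step 2 often has a closed formula. Take a set of modes $S\subset[d]$ and a map $c$ that assigns one of $r$ classes to each multi-index $i_S$. The *generalized bingo space* $\mathcal B(S,c)$ consists of the tensors with

$$\log\mathcal P_i=f(i_S)+h(c(i_S),i_{S^c})\tag{3}$$

for some $f$ and $h$. In the matrix expansion with rows $i_S$, rows of the same class are proportional, so the rank is at most $r$. By (1), the $m$-projection has entries

$$\frac{\mathcal P(i_S)\,\mathcal P(c(i_S),i_{S^c})}{\mathcal P(c(i_S))},\tag{4}$$

where $\mathcal P(\cdot)$ denotes the corresponding marginal sum. The bingo spaces of [8] are the case where $S=\{k\}$ and the classes are intervals.

## 3 Theoretical Analysis of Iterated Projections

We first describe the obstacle to convergence, then develop the two ingredients of the main theorem. All proofs are in Appendix A.

### 3.1 Spurious fixed points

Consider $4\times4\times4$ tensors, and let $\mathcal B^{(k)}$ require every slice with fixed $k$th index to have rank 1. The three spaces intersect in the positive rank-1 tensors. Let $\mathcal G$ equal $1/16$ on $\{1,2\}^3\cup\{3,4\}^3$ and $0$ elsewhere. All slices of $\mathcal G$ have rank 1, so slice-wise rank-1 approximation fixes $\mathcal G$. Yet $\mathcal G$ does not have rank 1. Thus the algorithm can fail on inputs with zeros.

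Now take a positive input with uniform marginals, close to the superdiagonal tensor with entries $1/4$. Its best rank-1 approximation is uniform. The input has the same marginals as $\mathcal G$, and its divergence from the uniform tensor is about $\log16$, against $\log4$ for $\mathcal G$. Neither the conservation of marginals nor the decrease of this divergence excludes $\mathcal G$ as a limit.

**Relationship to cyclic projection methods.** Nyman et al. [13], following Rudas [16], state convergence of cyclic $m$-projections for context-specific graphical models. They show $D(\mathcal P_{t-1};\mathcal P_t)\to0$ and invoke the compactness argument of Csiszár [5]. That argument places limit points only in the closures of the subspaces, all of which contain $\mathcal G$ in the example. The convergence theory of Bregman projections in [11] assumes that the conjugate of the generator has an open domain. Here the generator is $\sum_ie^{u_i}$, and that domain is the closed orthant.

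### 3.2 Rounding of log-ratios

To keep the iterates away from zero, we round log-ratios to finitely many slopes of a convex function.

**Definition 1 (Rounding).** A *tolerance* is any function $\varepsilon:[-1,1]^N\to(0,\infty)$, not necessarily continuous. A *system* is a finite list of slopes $r_j\in[-1,1]^N$ with real offsets $c_{j,n}$, $n\in\mathbb N$. Given maps $g_n:[-1,1]^N\to\mathbb R^N$, the *score* of $j$ at $u$ is $\langle r_j,g_n(u)\rangle+c_{j,n}$. The system *rounds $(g_n)$ with margin $\mu_n$* if, for all large $n$ and all $u\in[-1,1]^N$, every $j$ whose score is within $\mu_n$ of the largest satisfies $\|u-r_j\|<\varepsilon(r_j)$.

The slopes do not depend on $n$, and the tolerance is evaluated at the slope.

**Proposition 1 (Rounding for one scale).** *Let $0<T_n\to\infty$ and $a_n\to0$ in $\mathbb R^N$. For every tolerance, some system rounds $g_n(u)=e^{T_n(u+a_n)}$ with margin $e^{-2T_n}$.*

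**Proposition 2 (Rounding for arbitrary weights).** *Let $\mathcal Q_n$ be positive tensors and $T_n>0$. Assume one of the following.*

- *(L) $T_n\to0$, and each ratio $\mathcal Q_{n,i}/\mathcal Q_{n,j}$ converges in $[0,\infty]$.*
- *(E) $T_n\to\infty$, and each $T_n^{-1}\log(\mathcal Q_{n,i}/\mathcal Q_{n,j})$ tends to $0$, $+\infty$ or $-\infty$.*

*Then, for every tolerance, some system rounds $g_n(u)=\mathcal Q_n(e^{T_nu}-1)$ with margin $0$.*

**Relationship to reaction networks.** Craciun [4] introduced polyhedral barriers that keep solutions of toric differential inclusions away from zero. The envelope of affine functions with a slope-dependent tolerance, and the use of its flat part as an invariant set, are ideas that we take from the work of OpenAI on persistence [14, 15]. Proposition 1 is a version of that construction, and we claim no novelty for it. We prove it because we need the margin. Proposition 2 is the new step: the weights $\mathcal Q_n$ may degenerate arbitrarily fast, and the scale $T_n$ may be large or small.

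### 3.3 Rank rule: the condition for a single pass

**Definition 2 (Rank rule).** The ordered pair $(\mathcal B^{(k)},\mathcal B^{(l)})$ satisfies the *rank rule* if, for every $\mathcal P\in\mathcal B^{(k)}$, the bilinear form $\langle\cdot,\cdot\rangle_{\mathcal P}$ on $V_k\times V_l$ has rank $\dim(V_k\cap V_l)$.

**Proposition 3 (Rank rule and exactness).** *Suppose that $\mathcal B^{(k)}\cap\mathcal B^{(l)}\ne\emptyset$. The following are equivalent.*

1. *The map $\pi_l\circ\pi_k$ is the $m$-projection onto $\mathcal B^{(k)}\cap\mathcal B^{(l)}$.*
2. *The pair $(\mathcal B^{(k)},\mathcal B^{(l)})$ satisfies the rank rule.*
3. *For every $\mathcal P\in\mathcal B^{(k)}$, the $\langle\cdot,\cdot\rangle_{\mathcal P}$-orthogonal projection onto $V_k$ maps $V_l$ into itself.*

*If they fail, the two maps in the first statement differ at almost every input.*

**Proposition 4 (Bingos on a tree).** *Suppose that $S\cap S'=\emptyset$, or that $S\subset S'$ and $c'$ is a function of $(c(i_S),i_{S'\setminus S})$. Then $\mathcal B(S,c)$ and $\mathcal B(S',c')$ satisfy the rank rule in both orders.*

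The related question of when two hypotheses can be tested independently goes back to Darroch and Silvey [6]. For the dual algorithm, iterative proportional scaling, Coons, Langer and Ruddy [3] give a sufficient condition for exactness in one cycle.

### 3.4 The main theorem

**Theorem 1 (Iterated $m$-projections).** *For any linear subspaces $V_1,\dots,V_K\subset\mathbb R^N$ there are constants $C\ge1$ and $\gamma\in(0,1)$ such that the following hold for all $e$-flat subspaces $\mathcal B^{(k)}$ with these directions, all positive inputs, and all choices in Step 1.*

*(a) For every positive $\mathcal Q$ and every $t$,*

$$\rho(\mathcal P_t,\mathcal Q)\le C\max\big\{\rho(\mathcal P_0,\mathcal Q),\ \rho(\mathcal Q,\mathcal B^{(1)}),\dots,\rho(\mathcal Q,\mathcal B^{(K)})\big\}.$$

*Suppose further that $\mathcal B=\bigcap_k\mathcal B^{(k)}\ne\emptyset$, and put $\mathcal P^*=\pi_{\mathcal B}(\mathcal P_0)$.*

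*(b) For every $\mathcal Q\in\mathcal B$, each sweep multiplies $D(\mathcal P_t;\mathcal P^*)$ by at most*

$$1-\gamma\,\kappa(\mathcal Q)^{-1}e^{-2C\rho(\mathcal P_0,\mathcal Q)}.$$

*If $\mathcal B$ contains the positive constant tensors, the factor can be taken to be $1-\gamma\,\kappa(\mathcal P_0)^{-C}$. In all cases, $\mathcal P_t\to\mathcal P^*$ if every index is chosen infinitely often.*

*(c) One pass gives the $m$-projection onto the intersection for every subfamily, order and input if and only if every ordered pair satisfies the rank rule.*

Theorem 1 of [8] is part (c) together with Proposition 4 for the sets $\{1\},\dots,\{d\}$. Part (a) needs no common point, so the iterates stay bounded and bounded away from zero even for inconsistent constraints.

## 4 Examples

**Tensor-train and hierarchical Tucker ranks.** Take $S_k=\{1,\dots,k\}$ for $k<d$, and let $c_k$ be any function of $(c_{k-1},i_k)$ with $r_k$ values, where $c_0$ is constant. By Proposition 4, $d-1$ applications of (4), in any order, give the exact KL minimizer in the intersection. Its tensor-train ranks are at most $(r_1,\dots,r_{d-1})$. The same holds for hierarchical Tucker ranks [10] when the class at each node of a dimension tree is a function of the classes at its children. For two modes, the result is the formula used in information-theoretic co-clustering [7].

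**Overlapping subtensors.** Requiring a given subtensor to have rank 1 defines an $e$-flat subspace. By (1), its $m$-projection replaces that subtensor by the rescaled product of its marginals. Part (b) shows that repeating these mean-field approximations on any collection of subtensors converges to the best tensor in which all of them have rank 1. It also proves convergence, with a geometric rate, of the algorithms in [13, 16] for positive tables.

**A power of $\kappa$ is necessary.** Let $\mathcal P_0$ have rows $(2,1)$, $(2s,s)$ and $(1,2)$, where $0<s\le1$, so that $\kappa(\mathcal P_0)=2/s$. Let $\mathcal B^{(1)}$ make rows 1 and 2 proportional, and let $\mathcal B^{(2)}$ do so for rows 2 and 3. Each projection keeps the row sums and replaces two normalized rows by their weighted mean.

When $\pi_2$ and $\pi_1$ alternate, each step divides the difference between normalized rows 1 and 3 by exactly $1+s$. The iteration therefore never terminates. By Pinsker's inequality, no factor below $(1+s)^{-4}\ge1-8/\kappa(\mathcal P_0)$ is valid for all sweeps.

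## 5 Conclusion

Iterated $m$-projections solve the KL approximation problem for every non-empty finite intersection of $e$-flat subspaces. They are stable entry by entry, they converge geometrically per sweep, and the rank rule decides when one pass is enough. Finding explicit values of $C$ for particular families remains open.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

Write $E_n(s)=e^{T_ns}$, and use the scores $\langle r_j,E_n(u)\rangle+c_{j,n}$ for all $u\in\mathbb R^N$. Say that $j$ *wins at $u$* if, along some subsequence, there are points $u_n\to u$ at which its score is within $E_n(-2)$ of the largest. Call the system *fine at $u$* if every winner at $u$ satisfies $\|u-r_j\|<\varepsilon(r_j)$. The set where $j$ wins is closed, so the set where the system is fine is open.

We claim that for every tolerance and every $h\in[-1,1]$, some system with slopes in $[-1,h]^N$ is fine on $[-1,h]^N$. The case $h=1$ proves the proposition. Indeed, if rounding failed, then along a subsequence one index $j$ would violate it at points $u_n\to u$. This index would win at $u$, through the points $u_n+a_n$, while $\|u-r_j\|\ge\varepsilon(r_j)$.

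We use induction on $N$, the case $N=0$ being trivial. Fix $\varepsilon$, and let $G$ be the set of $h$ for which the claim holds. A single slope shows that $-1\in G$. By openness and compactness, if $h\in G$ and $h<1$, then all slightly larger numbers belong to $G$. Considering the infimum of the complement of $G$, we see that it suffices to deduce $h\in G$ from $h>-1$ and $[-1,h)\subset G$.

*Construction.* We choose $-1=h_N<h_{N-1}<\dots<h_0<h$ successively. Suppose that $h_p$ is given. For each $S\subset[N]$ with $|S|=p$, take a system $\mathcal F_S$ in the coordinates outside $S$, with slopes in $[-1,h_p]^{S^c}$, that is fine on this cube for the tolerance $r\mapsto\varepsilon(h\mathbf 1_S,r)$. It exists by induction if $p\ge1$, and because $h_0\in G$ if $p=0$.

Extend its slopes by the value $h$ on $S$, and shift its offsets by a common amount so that the largest is $E_n(h_p)$. If $p\ge1$, choose $h_{p-1}\in(h_p,h)$ such that

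$$h-h_{p-1}<\varepsilon(r)\quad\text{for every extended slope $r$ of every $\mathcal F_S$ with }|S|=p.\tag{5}$$

Our system is the union of all the $\mathcal F_S$.

*Verification.* Subtract the common term $h\sum_iE_n(u_i)$ from all scores. For $|S|=p$, the largest score $F_{S,n}$ in $\mathcal F_S$ then satisfies

$$E_n(h_p)-2\sum_{i\notin S}E_n(u_i)\le F_{S,n}(u)\le E_n(h_p)-(h-h_p)\sum_{i\notin S}E_n(u_i).\tag{6}$$

Let a member of $\mathcal F_S$ with slope $r$ win at $u\in[-1,h]^N$ through points $u_n\to u$. Since $F_{[N],n}=E_n(-1)>E_n(-2)$, its score at $u_n$ is positive. The upper bound in (6) gives $u_i\le h_p$ for all $i\notin S$. The member also wins within $\mathcal F_S$, so $|u_i-r_i|<\varepsilon(r)$ for these $i$.

Suppose that $u_i<h_{p-1}$ for some $i\in S$. Then all coordinates of $u$ outside $S\setminus\{i\}$ are below $h_{p-1}$. For large $n$, (6) gives

$$F_{S\setminus\{i\},n}(u_n)\ge(1-o(1))E_n(h_{p-1})>E_n(h_p)+E_n(-2),$$

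which contradicts winning. Hence $h_{p-1}\le u_i\le h$ for $i\in S$, and (5) gives $|u_i-r_i|<\varepsilon(r)$. Thus $h\in G$. ∎

### A.2 Proof of Proposition 2

We use induction on $N$, starting from $N=0$. Write $i\preceq j$ if $\mathcal Q_{n,i}/\mathcal Q_{n,j}$ is bounded in case (L), and if $T_n^{-1}\log(\mathcal Q_{n,i}/\mathcal Q_{n,j})$ is bounded above in case (E). This is a total preorder. Let $H$ be its top class, fix $i_0\in H$, and split vectors as $u=(u',u'')$ along $H$ and its complement.

For each $r'\in[-1,1]^H$, induction gives a system $\mathcal F_{r'}$ that rounds $(g_n'')$ with margin $0$ for the tolerance $\varepsilon(r',\cdot)$. Shift its offsets so that the largest is $0$. Its largest score then has absolute value at most

$$\beta_n=(e^{T_n}-1)\sum_{i\notin H}\mathcal Q_{n,i}.$$

Let $\varepsilon'(r')$ be the minimum of $\varepsilon(r',r'')$ over the slopes $r''$ of $\mathcal F_{r'}$.

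It suffices to round $(g'_n)$ for $\varepsilon'$ with margin $2\beta_n$. Given such a system, pair each slope $r'_j$ with each slope of $\mathcal F_{r'_j}$ and add the offsets. In a pair $(r'_j,r'')$ of largest score, the first member is within $2\beta_n$ of the largest score of its system, and the second has the largest score in $\mathcal F_{r'_j}$. For large $n$, both $\|u'-r'_j\|$ and $\|u''-r''\|$ are therefore less than $\varepsilon(r'_j,r'')$.

*Case (E).* Put $\lambda_n=\mathcal Q_{n,i_0}$. Then $g'_n(u')=\lambda_ne^{T_n(u'+a_n)}-\mathcal Q'_n$ with $a_n\to0$, and $2\beta_n\le\lambda_ne^{-2T_n}$ for large $n$. Take the system of Proposition 1 and replace its offsets by $\lambda_nc_{j,n}+\langle r'_j,\mathcal Q'_n\rangle$.

*Case (L).* Put $\lambda_n=T_n\mathcal Q_{n,i_0}$. Then $g'_n(u')/\lambda_n\to wu'$ uniformly for a positive vector $w$, and $\beta_n/\lambda_n\to0$. Write $\|v\|_w^2=\langle v,v\rangle_w$. For each $r'$, choose $\tau(r')>0$ such that $\|v\|_w<\tau(r')$ implies $\|v\|<\varepsilon'(r')$. Finitely many of the ellipsoids $\|u'-r'\|_w<\tau(r')$ cover the cube. Let $r'_j$ be their centers and $\tau_j$ their radii, and set

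$$c_{j,n}=\tfrac12\lambda_n\big(\tau_j^2-\|r'_j\|_w^2\big).$$

The score of $j$, multiplied by $2/\lambda_n$, converges uniformly to

$$\|u'\|_w^2+\big(\tau_j^2-\|u'-r'_j\|_w^2\big).$$

The maximum over $j$ of the term in parentheses has a positive lower bound on the cube. For large $n$, this term is therefore positive for every $j$ within $2\beta_n$ of the largest score. Hence $\|u'-r'_j\|<\varepsilon'(r'_j)$. ∎

### A.3 Proof of Proposition 3

Put $U=V_k\cap V_l$, and let $\pi_\cap$ be the $m$-projection onto the intersection. By (1), $\pi_\cap\circ\pi_k=\pi_\cap$, and statement 1 is equivalent to

$$\mathcal P-\pi_\cap(\mathcal P)\perp V_l\quad\text{for all }\mathcal P\in\mathcal B^{(k)}.\tag{7}$$

Let $W_{\mathcal P}$ be the $\langle\cdot,\cdot\rangle_{\mathcal P}$-orthogonal complement of $U$ in $V_k$. It has codimension $\dim U$ and contains the left kernel of the form on $V_k\times V_l$. Statements 2 and 3 are thus both equivalent to

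$$\langle W_{\mathcal P},V_l\rangle_{\mathcal P}=0\quad\text{for all }\mathcal P\in\mathcal B^{(k)}.\tag{8}$$

Assume (8). For $\mathcal P\in\mathcal B^{(k)}$ and $\mathcal R=\pi_\cap(\mathcal P)$, the curve $\mathcal X(s)=\pi_k(\mathcal R+s(\mathcal P-\mathcal R))$, $0\le s\le1$, joins $\mathcal R$ to $\mathcal P$ in $\mathcal B^{(k)}$. It satisfies $\mathcal X(s)-\mathcal R\perp U$. Thus $\dot{\mathcal X}/\mathcal X\in W_{\mathcal X}$, so $\dot{\mathcal X}\perp V_l$. Integration gives (7).

Assume (7). For $\mathcal P\in\mathcal B^{(k)}$ and $v\in W_{\mathcal P}$, put $\mathcal X(s)=\pi_k(\mathcal P+s\mathcal Pv)$ for small $s$. Then $\pi_\cap(\mathcal X(s))=\pi_\cap(\mathcal P)$, so $\mathcal X(s)-\mathcal P\perp V_l$. Differentiating (1) gives $\dot{\mathcal X}(0)=\mathcal Pv'$ with $v'\in V_k$ and $\mathcal P(v'-v)\perp V_k$. Hence $v'=v$, and (8) follows.

Finally, two distinct real analytic maps on the positive orthant agree only on a null set. ∎

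### A.4 Proof of Proposition 4

Let $V$ and $V'$ be the two directions. We check statement 3 of Proposition 3, regarding $\mathcal P$ as a distribution after normalization.

If $\mathcal P\in\mathcal B(S,c)$, then $i_S$ and $i_{S^c}$ are independent given $c$. The orthogonal projections $\mathbb E[\,\cdot\mid i_S]$ and $\mathbb E[\,\cdot\mid c,i_{S^c}]$ therefore commute, with product $\mathbb E[\,\cdot\mid c]$. The projection of $w$ onto $V$ is

$$\mathbb E[w\mid i_S]+\mathbb E[w\mid c,i_{S^c}]-\mathbb E[w\mid c].\tag{9}$$

Let $w=f'(i_{S'})+h'(c',i_{S'^c})\in V'$. The first and third terms of (9) are functions of $i_S$, and so lie in $V'$. The second averages over $i_S$ within its class, with weights independent of $i_{S^c}$.

If $S\cap S'=\emptyset$, this averaging fixes $f'$ and turns $h'$ into another function of $(c',i_{S'^c})$. If $S\subset S'$, it fixes $h'$ and turns $f'$ into another function of $i_{S'}$. In both cases (9) lies in $V'$. By symmetry, the disjoint case is complete.

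It remains to take $S\subset S'$, $\mathcal P\in\mathcal B(S',c')$ and $w=f(i_S)+h(c,i_{S^c})$. Use (9) with $(S',c')$. Its second and third terms are functions of $(c,i_{S^c})$. Its first term averages over $i_{S'^c}$ with a distribution that depends only on $c'$. This fixes $f$ and turns $h$ into a function of $(c,i_{S'\setminus S})$. All three terms lie in $V$. ∎

### A.5 Proof of Theorem 1

**Part (a).** Suppose that no $C$ works. For each $n$ there is then an instance, with reference tensor $\mathcal Q_n$, in which the maximum on the right is $\alpha_n$ and some iterate has distance $\omega_n>n\alpha_n$ from $\mathcal Q_n$. We have $\alpha_n>0$, since otherwise every iterate equals $\mathcal Q_n$.

*Choice of scale.* Put $M=N^2+2$ and consider the scales $\alpha_n(\omega_n/\alpha_n)^{p/(M+1)}$ for $p\in[M]$. The ratio of consecutive scales tends to infinity. Consider also the $N^2+1$ sequences $1$ and $\log(\mathcal Q_{n,i}/\mathcal Q_{n,j})$. Pass to a subsequence along which these sequences, and their quotients by all the scales, converge in $[-\infty,\infty]$.

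For each sequence, at most one scale gives a finite non-zero limit. Some scale $T_n$ therefore gives none. It satisfies (L) or (E), and $\alpha_n/T_n\to0$ and $\omega_n/T_n\to\infty$.

*Choice of tolerance.* Put $V_0=\{0\}$ and

$$\varepsilon(r)=\tfrac12\min\big(\{1\}\cup\{\operatorname{dist}(r,V_k)\mid 0\le k\le K,\ r\notin V_k\}\big).$$

Take the system of Proposition 2 and let $\delta=\min_j\varepsilon(r_j)>0$. Fix $n$ so large that rounding holds, $\alpha_n\le\delta T_n$ and $\omega_n>T_n$, and drop the subscript $n$. If $j$ has the largest score at $u\in[-1,1]^N$, then

$$\operatorname{dist}(u,V_k)\le\delta\quad\Longrightarrow\quad r_j\in V_k,\tag{10}$$

because $\operatorname{dist}(r_j,V_k)<\varepsilon(r_j)+\delta\le2\varepsilon(r_j)$.

*An invariant set.* Define

$$\Phi(\mathcal X)=\max_j\big(\langle r_j,\mathcal X-\mathcal Q\rangle+c_j\big),\qquad Y=\{\mathcal Qe^{Tu}\mid\|u\|\le1\},$$

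and $Z=\{\mathcal X\in Y\mid\Phi(\mathcal X)\le\Phi(\mathcal Q)\}$. The set $Y$ is a box, so $Z$ is convex.

By (10) with $k=0$, only zero slopes attain the maximum when $\|u\|\le\delta$. Hence $\Phi(\mathcal Q)$ is the largest offset of a zero slope, and $Z$ contains every tensor within $\rho$-distance $\alpha$ of $\mathcal Q$. In particular, $Z$ contains $\mathcal P_0$ and a point of each $\mathcal B^{(k)}$. At every point of $Z$ a zero slope attains the maximum, so $\|u\|<\varepsilon(0)=1/2$. Thus $Z$ lies in the interior of $Y$.

Let $\mathcal X\in Z$, and suppose that $\pi_k(\mathcal X)=\mathcal Qe^{Tu}$ lies in $Y$. Then $\operatorname{dist}(u,V_k)=\rho(\mathcal Q,\mathcal B^{(k)})/T\le\delta$. By (10), a slope $r_j$ of largest score at $u$ lies in $V_k$, and (1) gives

$$\Phi(\pi_k(\mathcal X))=\langle r_j,\mathcal X-\mathcal Q\rangle+c_j\le\Phi(\mathcal X).$$

So $\pi_k(Z)\cap Y\subset Z$, and $\pi_k(Z)$ misses the boundary of $Y$. The set $\pi_k(Z)$ is connected, and it meets $Z$ because $\pi_k$ fixes $Z\cap\mathcal B^{(k)}$. It is therefore contained in $Y$, and hence in $Z$.

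All iterates thus stay in $Z$, within distance $T/2<\omega$ of $\mathcal Q$. This is a contradiction.

**Part (b).** In (a), subspaces that are not used may be omitted from the maximum, since they can be translated to pass through $\mathcal Q$. Put $U=\bigcap_kV_k$, and let $C$ be the constant of (a) for the directions $V_1,\dots,V_K,U$. All entries of all $\mathcal P_t$ and of $\mathcal P^*$ then lie in an interval $[a,b]$ with

$$a/b=\kappa(\mathcal Q)^{-1}e^{-2C\rho(\mathcal P_0,\mathcal Q)}.$$

For tensors with entries in $[a,b]$, Taylor's formula for the exponential gives

$$D(\mathcal X;\mathcal X')\ge\tfrac a2\,\rho(\mathcal X,\mathcal X')^2.\tag{11}$$

Put $u_t=\log(\mathcal P_t/\mathcal P^*)$ and $D_t=D(\mathcal P_t;\mathcal P^*)$. Let the steps $s+1,\dots,s'$ form a sweep, and let $\sigma$ be the largest value of $\|u_t-u_{t-1}\|$ among them. By (2) and (11), $D_t$ is non-increasing and

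$$D_s-D_{s'}\ge a\sigma^2/2.\tag{12}$$

Let $U_p$ be the intersection of the directions of the first $p$ distinct indices in the sweep, with $U_0=\mathbb R^N$, and put $e_p=\operatorname{dist}(u_s,U_p)$. Suppose that the $(p+1)$st distinct index $k$ first occurs at step $t+1$. Apply (a) to the steps from $s$ to $t$, with reference tensor $\mathcal P^*e^v$, where $v\in U_p$ is nearest to $u_s$. This gives $\|u_t-u_s\|\le(C+1)e_p$. Since $u_{t+1}\in V_k$,

$$\operatorname{dist}(u_s,V_k)\le(C+1)e_p+\sigma.$$

The functions $\operatorname{dist}(\cdot,U_{p+1})$ and $\operatorname{dist}(\cdot,U_p)+\operatorname{dist}(\cdot,V_k)$ are norms on $\mathbb R^N/U_{p+1}$, and only finitely many such pairs can occur. Hence $e_{p+1}\le A_0((C+2)e_p+\sigma)$ for a constant $A_0$. Starting from $e_0=0$, we obtain

$$\operatorname{dist}(u_s,U)\le A\sigma,\tag{13}$$

where $A\ge1$ depends only on the directions.

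By the mean value theorem, $\mathcal P_s-\mathcal P^*=\xi u_s$ for a tensor $\xi$ with entries in $[a,b]$. This difference is orthogonal to $U$ by (1). For every $v\in U$ it follows that

$$D_s\le D_s+D(\mathcal P^*;\mathcal P_s)=\langle u_s,u_s\rangle_\xi\le\langle u_s-v,u_s-v\rangle_\xi\le bN\|u_s-v\|^2.$$

With (12) and (13), this gives $D_{s'}\le(1-\gamma a/b)D_s$ for $\gamma=1/(2NA^2)$.

The constant tensor $\mathcal Q$ with entries $(\min_i\mathcal P_{0,i}\cdot\max_i\mathcal P_{0,i})^{1/2}$ gives the second form of the factor. If every index occurs infinitely often, there are infinitely many disjoint sweeps. Then $D_t\to0$, and $\mathcal P_t\to\mathcal P^*$ by (11).

**Part (c).** Necessity is Proposition 3 for subfamilies of size two. Conversely, if every ordered pair satisfies the rank rule, Proposition 3 shows that the maps $\pi_k$ commute. Any projection in a pass can then be moved to the end, so the output lies in every subspace visited. It differs from the input by a tensor orthogonal to the intersection of their directions. By (1), it is the $m$-projection onto the intersection. ∎

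## Appendix B. Theoretical Remarks

**Testing the rank rule.** In the coordinates of [8, 18], $\log\mathcal P_i=\sum_{a\le i}\theta_a$ and $\eta_a=\sum_{i\ge a}\mathcal P_i$. Let $\mathcal B^{(k)}$ be given by $\theta_a=0$ outside a set $A_k\subset\Omega$. The rank rule then reads

$$\operatorname{rank}\,(\eta_{a\vee b})_{a\in A_k,\,b\in A_l}=|A_k\cap A_l|\quad\text{on }\mathcal B^{(k)},$$

where $a\vee b$ is the entrywise maximum. The rank is never smaller than the right side, and the minors are polynomials of degree at most $N^2$ in the variables $e^{\theta_a}$, $a\in A_k$. Draw these variables independently and uniformly from $[2N^2]$. By the Schwartz–Zippel lemma, one exact rank computation detects a violation with probability at least $1/2$, in time polynomial in $N$.

**Weighted least squares.** Take $\mathcal B^{(k)}=\mathcal Qe^{V_k}$ and differentiate Theorem 1(a) at $\mathcal P_0=\mathcal Q$. Every product of $\langle\cdot,\cdot\rangle_{\mathcal Q}$-orthogonal projections onto the $V_k$ then has operator norm at most $C$ in the maximum norm, for every positive weight $\mathcal Q$. For one factor this is the bound on scaled projections of Stewart [17]. For a fixed inner product, boundedness of projection sequences onto finitely many affine subspaces is due to [1, 12].

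The dependence of $C$ on the directions is unavoidable. With weights $(1,s)$, the projection of $(1,0)$ onto the line through $(1,L)$ tends to $(1,L)$ as $s\to0$.
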